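\documentclass[11pt]{article}
\usepackage{bm,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\A}{\bm{A}}
\newcommand{\M}{\bm{M}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{property}{Property}

\begin{document}

\title{Convergence of Smooth Amplitude Flow\\ via the Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smooth amplitude flow (SAF) is a gradient method for phase retrieval due to Luo and Wang. Their main theorem says that it converges geometrically from $\mathcal{O}(n)$ real Gaussian measurements. We give a short proof. One application of the Cauchy--Schwarz inequality reduces the convergence to a standard concentration bound that does not involve the loss function, and we prove that bound too. No truncation argument, numerical integration or plot is needed. The argument keeps the radius $1/20$, allows every step size up to $1/4$, and applies to all signals simultaneously. We also show that the initialization estimate quoted in the original paper fails in high dimension, because the weights are unbounded, and we prove it once the weights are capped.
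\end{abstract}

\section{Introduction}
Detectors in optics and crystallography record the magnitude of a wave and lose its phase. The resulting inverse problem is called phase retrieval. Its real version asks for $\x\in\R^n$, up to sign, given
\begin{equation}\label{eq:pr}
b_i=|\ip{\ba_i,\x}|,\qquad i=1,\dots,m.
\end{equation}
We work in the real Gaussian model, where the $\ba_i$ are independent $\mathcal{N}(0,\bm I_n)$ vectors.

\subsection{Prior art}
Wirtinger flow \cite{wf} and its successors \cite{twf,raf} compute a spectral estimate of $\x$ and refine it by gradient steps. They are analyzed by showing that, near $\x$, the gradient is not too large and is positively correlated with the error.

Luo and Wang \cite{saf} followed this plan for SAF. They sort the measurements into three sets and bound two truncated second moments uniformly in the error. This takes a Lipschitz substitute for the truncation, a bivariate Gaussian integral evaluated by computer, a net argument on a sphere, and an extension to its interior. One scalar inequality is checked from a plot. The closely related perturbed amplitude flow of Gao, Sun, Wang and Xu \cite{paf} uses square roots where SAF uses fourth roots, and its analysis also splits the measurements before passing to a net. Global landscape results for other smoothed amplitude losses appear in \cite{chlw}. For the unsmoothed loss, Hand, Leong and Voroninski \cite{hlv} derive local convergence from a concentration inequality for a non-Lipschitz matrix-valued function.

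A second line of work rests on the \emph{stability condition}, a lower bound on $\frac1m\sum_i|\ip{\ba_i,\bu}\ip{\ba_i,\bv}|$ over unit vectors $\bu,\bv$. It goes back to Cand\`es, Strohmer and Voroninski \cite{csv} and to Eldar and Mendelson \cite{em}. Duchi and Ruan \cite{dr} and Davis, Drusvyatskiy and Paquette \cite{ddp} combined it with an operator norm bound to obtain deterministic convergence proofs for the nonsmooth loss $\frac1m\sum_i|\ip{\ba_i,\z}^2-b_i^2|$.

\subsection{This work}
We show that the same two conditions suffice for SAF. As observed in \cite{saf}, the SAF gradient is a weighted least-squares gradient, in which some weights are negative. Our observation is that, after $1/20$ is added to each weight, its \emph{reciprocal} is at most a quadratic function of the relative error in that measurement. The Cauchy--Schwarz inequality then treats all measurements together, and the truncated moments never arise. The strategy of arguing deterministically from stability is borrowed from \cite{dr,ddp}. The three ranges used to check our scalar inequality are those of \cite{saf}.

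One correction to the statement is unavoidable. The proof in \cite{saf} starts from an estimate of the initial error quoted from \cite{raf}. For the initializer as printed, this estimate is false when $n\to\infty$ with $m/n$ fixed, and hence so is the case $t=0$ of \cite[Theorem 1]{saf}. We prove the convergence from every starting point that satisfies the estimate, which is the part argued in \cite{saf}. We then prove the estimate for the same initializer with capped weights, which gives the whole theorem.

Section \ref{sec:method} describes the method, and Section \ref{sec:theo} proves the theorem from two facts established in Appendices \ref{app:lem} and \ref{app:prop}. These parts replace the proof in \cite{saf}. Appendix \ref{app:init} deals separately with the initialization.

We write $\norm{\cdot}$ for the Euclidean and operator norms, $\A$ for the matrix with rows $\ba_i^\top$, and $\dist(\z,\x)=\min\{\norm{\z-\x},\norm{\z+\x}\}$. The positive constants $c,c_0,c_1,C$ do not depend on $m$, $n$ or $\x$.

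\section{Smooth amplitude flow method}\label{sec:method}
\subsection{The loss function and its gradient}
With the parameters adopted and analyzed in \cite{saf} (there denoted $k=4$, $\gamma=1$), the loss is
\begin{equation}\label{eq:loss}
\ell(\z)=\frac1{2m}\sum_{i=1}^m\Big(\big(\ip{\ba_i,\z}^4+b_i^4\big)^{1/4}-2^{1/4}b_i\Big)^2 .
\end{equation}
Put $\h=\z-\x$, $p_i=\ip{\ba_i,\x}$ and $q_i=\ip{\ba_i,\h}$, and define
\[
g(u)=(1+u^4)^{1/4},\qquad
\sigma(r)=g'(1+r)\,\frac{g(1+r)-g(1)}{r},\qquad \sigma(0)=g'(1)^2 .
\]
The $i$th square in \eqref{eq:loss} is $p_i^2\big(g(1+q_i/p_i)-g(1)\big)^2$ if $p_i\ne0$, and is $q_i^2$ if $p_i=0$. Therefore
\begin{equation}\label{eq:grad}
\nabla\ell(\z)=\frac1m\sum_{i=1}^m\sigma_iq_i\ba_i,
\qquad
\sigma_i=\begin{cases}\sigma(q_i/p_i),&p_i\neq0,\\ 1,&p_i=0.\end{cases}
\end{equation}
We need only the following fact about $\sigma$, which is verified by hand in Appendix \ref{app:prop}.

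\begin{property}\label{prop:sigma}
For every $r\in\R$,
\[
\sigma(r)+\frac1{20}\ \ge\ \max\Big\{\sigma(r)^2,\ \frac1{5+400r^2}\Big\}.
\]
\end{property}

\subsection{Algorithm}
SAF runs the iteration
\begin{equation}\label{eq:iter}
\z_{t+1}=\z_t-\mu\nabla\ell(\z_t)
\end{equation}
from a spectral estimate $\z_0$, whose only role is to satisfy
\begin{equation}\label{eq:init}
\dist(\z_0,\x)\le\tfrac1{20}\norm{\x}.
\end{equation}

\begin{algorithm}[ht]
\caption{SAF with a fixed step size and capped initial weights}\label{alg:saf}
\begin{algorithmic}[1]
\Require $\{\ba_i,b_i\}_{i=1}^m$; a step size $\mu$; a fixed fraction $\kappa\in(0,1)$, equal to $3/13$ in \cite{saf}.
\State Let $\eta=(\frac1m\sum_ib_i^2)^{1/2}$, and let $\mathcal I$ index the $\lfloor\kappa m\rfloor$ largest $b_i$.
\State Set $\z_0=\eta\tilde\z$, where $\tilde\z$ is a leading unit eigenvector of
\[
\M=\sum_{i\in\mathcal I}\sqrt{\min\{b_i,10\eta\}}\;\frac{\ba_i\ba_i^\top}{\norm{\ba_i}^2}.
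\]
\State Apply \eqref{eq:iter} for $t=0,1,\dots$
\end{algorithmic}
\end{algorithm}

The initializer of \cite{saf} has the weights $\sqrt{b_i}$. It coincides with that of Algorithm \ref{alg:saf} unless some measurement exceeds ten times the root mean square $\eta$. Proposition \ref{prop:fail} in Appendix \ref{app:init} shows that the cap nevertheless cannot be dropped from a statement valid in all dimensions.

\section{Theoretical guarantees for convergence}\label{sec:theo}

\begin{thm}\label{thm:main}
Consider \eqref{eq:pr} in the real Gaussian model with $m\ge c_0n$.
\begin{enumerate}
\item[(i)] With probability at least $1-C\exp(-c_1m)$, simultaneously for all $\x\in\R^n$, all $\z_0$ satisfying \eqref{eq:init} and all $0<\mu\le1/4$, the iterates \eqref{eq:iter} obey
\begin{equation}\label{eq:conv}
\dist(\z_t,\x)\le\frac1{20}\Big(1-\frac{\mu}{200}\Big)^t\norm{\x},\qquad t=0,1,\dots
\end{equation}
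\item[(ii)] For each fixed $\x\in\R^n$, with probability at least $1-C\exp(-c_1m)$, the iterates of Algorithm \ref{alg:saf} obey \eqref{eq:conv} for all $0<\mu\le1/4$.
\end{enumerate}
The constants are universal in (i) and depend only on $\kappa$ in (ii).
\end{thm}

For fixed $\mu$, the gradient stage thus reaches relative accuracy $\epsilon$ in $\mathcal O(mn\log(1/\epsilon))$ operations. The range of step sizes contains the range $\mu\le0.14$ indicated in \cite{saf}. We have not optimized the rate.

\begin{proof}
By Lemma \ref{lem:stab} in Appendix \ref{app:lem}, with the stated probability,
\begin{equation}\label{eq:stab}
0.63\,\norm{\bu}\norm{\bv}\le\frac1m\sum_{i=1}^m|\ip{\ba_i,\bu}\ip{\ba_i,\bv}|\le1.01\,\norm{\bu}\norm{\bv}
\qquad\text{for all }\bu,\bv\in\R^n.
\end{equation}
Taking $\bu=\bv$ gives $\norm{\A}^2\le1.01m$. The rest of the proof of (i) is deterministic.

The case $\x=0$ is trivial, so let $\x\ne0$ and $\z=\x+\h$ with $\norm{\h}\le\norm{\x}/20$. In the notation of \eqref{eq:grad}, set
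\[
w_i=\sigma_i+\frac1{20},\qquad S=\frac1m\sum_{i=1}^mw_iq_i^2 .
\]
Property \ref{prop:sigma} gives $w_i>0$, $\sigma_i^2\le w_i$ and $p_i^2/w_i\le5p_i^2+400q_i^2$. All three also hold when $p_i=0$. By \eqref{eq:stab} and the Cauchy--Schwarz inequality,
\[
0.63^2\norm{\x}^2\norm{\h}^2
\le\Big(\frac1m\sum_i|p_iq_i|\Big)^2
\le S\cdot\frac1m\sum_i\frac{p_i^2}{w_i}
\le1.01\,S\,\big(5\norm{\x}^2+400\norm{\h}^2\big)
\le6.06\,S\,\norm{\x}^2 .
\]
Hence $S\ge0.065\norm{\h}^2$. From \eqref{eq:grad} and $\norm{\A}^2\le1.01m$,
\[
\ip{\nabla\ell(\z),\h}=S-\frac1{20m}\sum_iq_i^2\ge S-0.0505\norm{\h}^2,
\qquad
\norm{\nabla\ell(\z)}^2\le\frac{1.01}m\sum_i\sigma_i^2q_i^2\le1.01\,S .
\]
For $0<\mu\le1/4$ we have $(2-1.01\mu)\cdot0.065\ge0.111$, and so
\[
\norm{\h-\mu\nabla\ell(\z)}^2
\le(1+0.101\mu)\norm{\h}^2-\mu(2-1.01\mu)S
\le\Big(1-\frac\mu{100}\Big)\norm{\h}^2 .
\]
Each step therefore multiplies the distance to $\x$ by at most $1-\mu/200$, and in particular stays in the ball of radius $\norm{\x}/20$ about $\x$. Since $\x$ and $-\x$ define the same loss, we may assume that $\z_0$ lies in this ball. Induction gives (i).

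For (ii), intersect this event with the event that the initializer satisfies \eqref{eq:init}, whose probability is bounded in Proposition \ref{prop:init}.
\end{proof}

\section{Conclusion}
The local convergence of SAF follows from one scalar inequality and the two-sided bound \eqref{eq:stab}. It therefore holds for every real matrix satisfying \eqref{eq:stab}, Gaussian or not. Like the proof in \cite{saf}, ours concerns real signals and the loss \eqref{eq:loss}. Other smoothing parameters would need their own version of Property \ref{prop:sigma}, and we make no claim about them or about complex signals.

\appendix

\section{Supporting lemma for Section \ref{sec:theo}}\label{app:lem}
Bounds like the following are well known \cite{csv,em}. We derive it from two textbook facts \cite[Lemma 5.2 and Corollary 5.17]{v}. First, the unit sphere of $\R^n$ has an $\epsilon$-net with at most $(1+2/\epsilon)^n$ points. Second, by Bernstein's inequality, an average of $m$ i.i.d.\ variables of sub-exponential norm at most $B$ is within $\epsilon$ of its mean with probability at least $1-2e^{-cm}$, where $c=c(B,\epsilon)>0$.

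\begin{lem}\label{lem:stab}
If $m\ge c_0n$, then \eqref{eq:stab} holds with probability at least $1-2\exp(-c_1m)$, where $c_0,c_1$ are universal.
\end{lem}

\begin{proof}
Let $F(\bu,\bv)$ be the average in \eqref{eq:stab}. It suffices to consider unit vectors. Then $\bu+\bv$ and $\bu-\bv$ are orthogonal, so
\[
\ip{\ba_i,\bu}\ip{\ba_i,\bv}=\tfrac14\ip{\ba_i,\bu+\bv}^2-\tfrac14\ip{\ba_i,\bu-\bv}^2
\]
is distributed as $\lambda X^2-(1-\lambda)Y^2$, where $X,Y$ are independent standard normals and $\lambda=\norm{\bu+\bv}^2/4\in[0,1]$. The function $\phi(\lambda)=\E|\lambda X^2-(1-\lambda)Y^2|$ is convex and symmetric about $1/2$. Also $(X^2-Y^2)/2$ is the product of the independent standard normals $(X\pm Y)/\sqrt2$. Thus
\[
2/\pi=\phi(1/2)\le\E F(\bu,\bv)\le\phi(0)=1 .
\]

Take an $\epsilon$-net with $\epsilon=10^{-3}$. The summands of $F$ have uniformly bounded sub-exponential norm. So $2/\pi-\epsilon\le F\le1+\epsilon$ on all pairs of net points, except with probability $2(1+2/\epsilon)^{2n}e^{-cm}\le2e^{-c_1m}$. Let $K$ be the maximum of $F$ over pairs of unit vectors. Since $F$ is a seminorm in each argument, moving both arguments to nearest net points changes it by at most $2\epsilon K$. Hence $K\le1+\epsilon+2\epsilon K$, which gives $K\le1.01$, and $F\ge2/\pi-\epsilon-2\epsilon K\ge0.63$.
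\end{proof}

\section{The proof of the property of the SAF loss function}\label{app:prop}
The derivative $g'(u)=u^3(1+u^4)^{-3/4}$ is odd and increasing, and $|g'(u)|\le\min\{1,|u|^3\}$. By the mean value theorem, $\sigma(r)=g'(1+r)g'(\xi)$ for some $\xi$ between $1$ and $1+r$. Consequently $\sigma\le1$ everywhere, $\sigma(r)\ge0$ for $r\ge-1$, and
\[
\sigma(r)\ge g'(4/5)^2=\big(1+(5/4)^4\big)^{-3/2}\ge(7/2)^{-3/2}\ge\tfrac3{20}
\qquad\text{for }r\ge-\tfrac15 .
\]
For $r=-1-v$ with $v>0$, we have $-\sigma(r)=g'(v)\,(g(1)-g(v))/(1+v)$. This is at most $0$ if $v\ge1$. If $v<1$, then $g(1)-g(v)\le g'(1)(1-v)$ with $g'(1)=2^{-3/4}\le3/5$, so
\[
-\sigma(r)\le\frac35\cdot\frac{v}{1+v}\cdot v^2(1-v)\le\frac35\cdot\frac12\cdot\frac4{27}=\frac2{45}.
\]

Thus $-2/45\le\sigma\le1$, which gives $\sigma^2-\sigma\le\frac2{45}\cdot\frac{47}{45}<\frac1{20}$. This is the first bound in Property \ref{prop:sigma}. The second holds because the two lower bounds in each column below have product at least $1$:
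\[
\begin{array}{c|ccc}
 & |r|\le1/5 & 1/5\le|r|\le1 & |r|\ge1\\ \hline
\sigma(r)+1/20\ \ge & 1/5 & 1/20 & 1/180\\
5+400r^2\ \ge & 5 & 21 & 405
\end{array}
\]
This proves Property \ref{prop:sigma}.\qed

\section{The initialization}\label{app:init}
We first show why the weights must be changed. The mechanism, that the largest measurement dominates the spectrum, was pointed out by Chen and Cand\`es for the weights $b_i^2$ \cite[Section 2.2]{twf}.

\begin{prop}\label{prop:fail}
Use the weights $\sqrt{b_i}$ in $\M$, and let $\mathcal I$ index any positive number of the largest $b_i$. Let $\norm{\x}=1$ and $m=Ln$, where $L$ is any fixed positive integer. Then the probability of \eqref{eq:init} tends to $0$ as $n\to\infty$.
\end{prop}

\begin{proof}
With probability tending to $1$,
\[
\max_ib_i\ge\sqrt{\log m},\qquad\min_i\norm{\ba_i}^2\ge n/2,\qquad\sum_ib_i^{5/2}\le3m .
\]
These follow from the Gaussian tail, from Bernstein's inequality with a union bound, and from the law of large numbers, respectively. Testing $\M$ on the $\ba_i$ with the largest $b_i$ gives $\lambda_{\max}(\M)\ge(\log m)^{1/4}$. Since $\M\succeq0$,
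\[
\lambda_{\max}(\M)\ip{\tilde\z,\x}^2\le\x^\top\M\x\le\sum_i\frac{b_i^{5/2}}{\norm{\ba_i}^2}\le6L .
\]
Therefore $\dist(\z_0,\x)^2\ge1-\ip{\tilde\z,\x}^2\ge1-6L(\log m)^{-1/4}$, which tends to $1$.
\end{proof}

With bounded weights, the usual argument for truncated spectral methods \cite{twf} applies. It needs one more textbook fact \cite[Remark 5.40]{v}. If $\y_1,\dots,\y_m\in\R^n$ are i.i.d.\ with sub-Gaussian norm at most $B$ and $m\ge Cn$, then
\begin{equation}\label{eq:cov}
\Big\|\frac1m\sum_i\y_i\y_i^\top-\E\y_1\y_1^\top\Big\|\le\epsilon
\end{equation}
with probability at least $1-2e^{-cm}$, where $C,c$ depend only on $B,\epsilon$.

\begin{prop}\label{prop:init}
Fix $\x\in\R^n$. If $m\ge c_0n$, the point $\z_0$ of Algorithm \ref{alg:saf} satisfies \eqref{eq:init} with probability at least $1-C\exp(-c_1m)$, where the constants depend only on $\kappa$.
\end{prop}

\begin{proof}
If $\x=0$ then $\z_0=0$, so by scaling assume $\norm{\x}=1$. Let $X=\ip{\ba_1,\x}$, and define $\tau>0$ by $\Pr(|X|\ge\tau)=\kappa$. The vectors $\bu_i=\sqrt n\,\ba_i/\norm{\ba_i}$ are uniform on the sphere of radius $\sqrt n$. They have universally bounded sub-Gaussian norm \cite{v}, and $\E\ip{\bu_i,\bv}^4=3n/(n+2)\le3$ for unit $\bv$. Set
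\[
\omega_\delta(s)=\sqrt{\min\{|s|,10(1+\delta)\}}\;\bm 1_{\{|s|\ge\tau-\delta\}},
\qquad
\M_\delta=\frac1m\sum_{i=1}^m\omega_\delta(b_i)\bu_i\bu_i^\top .
\]
Fix $0<\epsilon<\min\{1,\tau\}$. By Bernstein's inequality and \eqref{eq:cov}, with the stated probability,
\[
|\eta-1|\le\epsilon,\qquad
\#\{i:b_i\ge\tau+\epsilon\}\le\kappa m\le\#\{i:b_i\ge\tau-\epsilon\},\qquad
\norm{\M_{\pm\epsilon}-\E\M_{\pm\epsilon}}\le\epsilon .
\]
The first bound settles the case $n=1$, so let $n\ge2$. The first two give $\M_{-\epsilon}\preceq\frac nm\M\preceq\M_\epsilon$. Bounding $\norm{\E\M_{\pm\epsilon}-\E\M_0}$ by the Cauchy--Schwarz inequality, we obtain
\[
\Big\|\frac nm\M-\E\M_0\Big\|\le\Delta:=\epsilon+\max_\pm\sqrt{3\E\big(\omega_{\pm\epsilon}(X)-\omega_0(X)\big)^2}.
\]
The number $\Delta$ does not depend on $n$, and it tends to $0$ with $\epsilon$ by bounded convergence.

Invariance under the orthogonal maps fixing $\x$ gives $\E\M_0=\alpha\bm I_n+\beta\x\x^\top$. Let $Y$ be the coordinate of $\ba_1$ along a unit vector orthogonal to $\x$, and put $D=(\omega_0(X)-\omega_0(Y))(X^2-Y^2)$. Since $\omega_0(s)$ is nondecreasing in $|s|$, we have $D\ge0$, and $D>0$ when $|Y|<\tau<|X|$. Exchanging $X$ and $Y$, and then applying Jensen's inequality to the other $n-2$ coordinates, gives
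\[
\beta=\E\frac{n\,\omega_0(X)(X^2-Y^2)}{\norm{\ba_1}^2}
=\frac12\E\frac{nD}{\norm{\ba_1}^2}
\ge\frac12\E\frac{nD}{X^2+Y^2+n-2}
\ge\frac12\E\frac{D}{X^2+Y^2+1}=:\beta_0>0,
\]
where $\beta_0$ depends only on $\kappa$. Finally, $\tilde\z^\top\M\tilde\z\ge\x^\top\M\x$ implies $\beta_0(1-\ip{\tilde\z,\x}^2)\le2\Delta$. As $\dist(\tilde\z,\x)^2\le2(1-\ip{\tilde\z,\x}^2)$, we conclude that
\[
\dist(\z_0,\x)\le\epsilon+2\sqrt{\Delta/\beta_0}.
\]
This is at most $1/20$ once $\epsilon$ is small enough in terms of $\kappa$.
\end{proof}

\end{document}
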